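# A Local-to-Global Stability Theorem for AC Grids Without a Stiff Voltage Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralised small-signal stability conditions tend to fail at low frequencies when an AC grid has no stiff voltage source, and it has been suggested that this failure is fundamental. We prove that such a grid, of any size, is stable whenever each of its neighbourhoods of a fixed radius also occurs in some reference grid with a given stability margin. Devices may be heterogeneous and of full order, and lines may be lossy and dynamic. Reference grids must have bounded local dynamics, at most quadratic volume growth and, after weighting by marginal loss factors, a bounded divergence form with positive damping. They must also either satisfy doubling and Poincaré inequalities or be reciprocal. Nothing is assumed about the assembled grid beyond its neighbourhoods. The proof gives a local grid code that covers all frequencies, accepts only stable grids, and accepts every reference grid with the given margin. Counterexamples show that positive damping cannot be dropped and that, for reciprocal grids, the growth exponent two is sharp. The radius is independent of grid size, but the values obtained are too large for design.

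## I. Introduction

A grid with thousands of inverters cannot be re-analysed as a whole whenever a device is connected. This has led to stability conditions that are checked on small subsystems. Hallinan and Lestas [1], [2] unify many of them as quadratic constraints on buses and on extended subsystems, each consisting of a bus and its incident branches.

Their work also exposes an obstacle. When the infinite bus is disconnected, none of the conditions tested in [1, Section V] is feasible at low frequencies. The authors suggest that this is fundamental, and [2] treats that band centrally. Behind the obstacle lies a more basic question: can local information certify every well-behaved stable islanded grid, or must some centralised test remain?

Earlier work does not settle this. Common-multiplier methods [3]–[5], and the bus, line and cluster conditions of [6]–[8], are sufficient tests with no guarantee that a given stable grid passes them. The exact criterion of [9] concerns lossless static lines and involves the whole network. The closest mathematical results localise a uniform lower bound on a sparse operator [10], [11]. They need a spectral gap, which islanded grids lack. There is a pole at the origin, and further modes approach it as the grid grows, so any fixed localisation error eventually exceeds their damping.

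This paper answers the question for the *reference grids* of Definition 5. These have a uniform stability margin, bounded local data in divergence form, positive loss-weighted damping and quadratic growth, and they either satisfy doubling and Poincaré inequalities or are reciprocal. The contributions are as follows.

- **Stability forces a local low-frequency condition.** Every reference grid satisfies a static matrix condition on extended subsystems whose radius is independent of its size (Theorems 6 and 7). In the Poincaré case, no passivity, symmetry, periodicity or sign pattern of the coupling is assumed.
- **Unrelated local certificates can be combined.** Each neighbourhood may choose its own loss factors and multipliers. If all neighbourhoods of a sufficiently large fixed radius pass a test that includes quadratic growth, the grid is stable (Theorem 8).
- **A local-to-global theorem.** Any grid that looks locally like reference grids with common parameters is stable (Theorem 9).
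- **Limits of locality.** No local test of any form can achieve this if the weighted damping may change sign, or if reciprocal grids may have any growth exponent above two (Propositions 10 and 11).

Our conditions use larger subsystems than [1] and are not of strict-separation type. We make no claim about the feasibility of the particular conditions in [1].

The proofs borrow Lipschitz truncation [12], oscillating test functions [13] and an exponentiation device related to Schoenberg's [14]. Local sum-of-squares certificates containing a squared operator appear in [15]. The sufficiency proof combines Moser's logarithmic test function [16], a self-concordant barrier [17] and logarithmic cut-offs [18].

Section II collects background and Section III gives the model. Section IV states the results, Section V gives three analytical case studies, and the longer proofs are in the Appendix.

## II. Mathematical Background

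### A. Notation and Definitions

We write $j=\sqrt{-1}$, $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $a_+=\max(a,0)$, and $\bar{\mathbb C}_+$ for the closed right half-plane. Graphs are finite and connected, with node set $\mathcal V$, distance $d$ and closed balls $B(i,\ell)$. Adjacency is written $k\sim i$. The inner product $\langle\cdot,\cdot\rangle$ is conjugate-linear in its first argument, and $\|\cdot\|_S$ is the Euclidean norm over a node set $S$.

A vector $x$ has blocks $x_i=(\theta_i,z_i)$, where $\theta_i$ is a scalar. For other vectors we write $v_i=(v_i^\theta,v_i^z)$. Define $u$ and $D$ by
$$u_i=(1,0),\qquad (Dx)_i=\big((\theta_k-\theta_i)_{k\sim i},\ z_i\big),$$
and let $|Dx|_i$ be the norm of $(Dx)_i$. The kernel of $D$ is spanned by $u$. A block matrix has *range* $t$ if its $(i,k)$ block vanishes whenever $d(i,k)>t$.

### B. Graph Geometry

**Definition 1.** For $\Lambda\ge2$, consider the following properties.

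- **(G1)** $|B(i,\ell)|\le\Lambda\ell^2$ for all $i$ and $\ell\ge1$.
- **(G2)** For every ball $B=B(i,\ell)$, $\ell>0$, we have $|B(i,2\ell)|\le\Lambda|B|$ and, for all $x$,
$$\sum_{k\in B}|\theta_k-\theta_B|\le\Lambda\ell\sum_{k\in B(i,\Lambda\ell)}|Dx|_k,$$
where $\theta_B$ is the mean of $\theta$ over $B$.

Property (G1) holds for any network laid out in the plane with bounded bus density and bounded line lengths. Property (G2) excludes large-scale bottlenecks. It holds uniformly for paths, rings, rectangular lattices and bounded-degree graphs uniformly quasi-isometric to them [19].

Let $(\mathcal M_tf)_i$ be the largest mean of $|f|$ over the balls $B(i,\ell)$ with $\ell\le t$, and let $\mathcal M=\mathcal M_\infty$. We use the following known results.

**Lemma 1** ([20, Theorems 3.2 and 14.13], [21, Theorem 2.2]). *Under (G2), there is $C=C(\Lambda)$ such that $\|\mathcal Mf\|\le C\|f\|$ and*
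$$|\theta_i-\theta_k|\le C\,d(i,k)\big((\mathcal M_t|Dx|)_i+(\mathcal M_t|Dx|)_k\big),\qquad t=Cd(i,k).\tag{1}$$
*Moreover, there are nested partitions of $\mathcal V$ at the scales $\ell=1,12,12^2,\dots$ in which each cell $Q$ has a centre $c_Q$ with $B(c_Q,\ell/4)\subseteq Q\subseteq B(c_Q,2\ell)$.*

Averaging (1) over $k$ shows that any set $S$ of diameter at most $\ell$ satisfies
$$\|\theta-\theta_S\|_S\le C\ell\,\big\|\mathcal M_{C\ell}|Dx|\big\|_S.\tag{2}$$

**Lemma 2.** *Assume (G2). Given $x$ and $\lambda>0$, put $a=\mathcal M|Dx|$, $a_i^*=\max_{B(i,1)}a$ and $F=\{a\le\lambda\}$. If $F\ne\varnothing$, then $x=g+b$ with*
$$|Dg|_i\le C\min(a_i^*,\lambda),\qquad |b_i|\le C\,d(i,F)\,a_i,\qquad |\mathcal V\setminus F|\le C\lambda^{-2}\sum_i|Dx|_i^2 .$$
*If $x$ is real, so is $g$.*

*Proof.* By (1), $\theta$ is $C\lambda$-Lipschitz on $F$. Extend its real and imaginary parts with the same Lipschitz constant to define $g^\theta$, and put $g^z=z1_F$. Then $|Dg|_i\le C\lambda$, and $(Dg)_i=(Dx)_i$ when $a_i^*\le\lambda$. The bound on $b_i$ follows from (1) with $k$ a nearest point of $F$. The last bound is Chebyshev's inequality. ∎

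**Lemma 3.** *Suppose $|B(o,\ell)|\le\Lambda\ell^2$ for $1\le\ell\le R$, with $R$ large in terms of $t$. There is $\chi:\mathcal V\to[0,1]$, equal to $1$ on $B(o,t)$ and supported in $B(o,R/2)$, such that $b_i=\max_{k\in B(i,t)}|\chi_k-\chi_i|$ satisfies $\sum_ib_i^2\le C(\Lambda,t)/\log R$.*

*Proof.* Clip $2-2\log(1+d(o,i))/\log(R/2)$ to $[0,1]$. Then $b_i\le C/((1+d(o,i))\log R)$, and $b_i=0$ outside $B(o,R)$. Sum over dyadic annuli. ∎

## III. Grid Model

### A. Buses and Network

As in [1], voltage and current deviations obey $\Delta\mathbf v_i=-Z_i(s)\Delta\mathbf i_i$ and $\Delta\mathbf i=Y_N(s)\Delta\mathbf v$. The network admittance $Y_N$ is sparse and has no poles in $\bar{\mathbb C}_+$.

Write $Z_i=A_i^{-1}\tilde A_i$ with stable factors that are left coprime on $\bar{\mathbb C}_+$, scaled so that the products below are proper. Neither $Z_i$ nor its inverse needs to be stable. Introduce angle and relative magnitude deviations by $\Delta\mathbf v_i=U_ix_i$, where $U_i=[J\mathbf v_i^\star,\ \mathbf v_i^\star]$ and $\mathbf v_i^\star\ne0$ is the equilibrium voltage. With $A,\tilde A,U$ block diagonal, the grid equations are
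$$N(s)x=0,\qquad N=(A+\tilde AY_N)U .$$
Without a stiff source, rotating all voltages gives another equilibrium, so $N(0)u=0$.

Buses without frequency response, such as loads and junctions, may be merged with a nearby bus into one node. Then $\theta_i$ is the angle of one member, and $z_i$ collects the relative angles and the magnitudes.

### B. Closed-Loop Grid

**Definition 2.** A *grid* is a graph together with a square, proper, real-rational block matrix $N(s)$ of range one that has no poles in $\bar{\mathbb C}_+$ and satisfies $N(0)u=0$. It is *stable* if $\det N$ has a simple zero at the origin and no other zero in $\bar{\mathbb C}_+\cup\{\infty\}$.

Since $(I+Z_BY_N)^{-1}=UN^{-1}A$, where $Z_B=\oplus_iZ_i$, this implies stability in the sense of [1].

The *$R$-neighbourhood* of a node $o$ is the subgraph induced on $B(o,R)$, rooted at $o$, together with the blocks $N_{ik}(s)$ for $i,k\in B(o,R)$. It *occurs* in another grid if it is isomorphic, with equal blocks, to an $R$-neighbourhood of that grid.

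### C. Loss Factors and Stability Margin

**Definition 3.** A grid is *$\Lambda$-balanced* if there are invertible real matrices $W_i$ such that $M(s)=(\oplus_iW_i)^TN(s)$ satisfies:

- **(B1)** Degrees are at most $\Lambda$, and each block $M_{ik}$ is analytic with norm at most $\Lambda$ on $\operatorname{Re}s>-1/\Lambda$.
- **(B2)** $M_0:=M(0)=D^THD$ for a real $H$ of range $\Lambda$ whose blocks have norm at most $\Lambda$.
- **(B3)** The first entry $m_i$ of $\mu_i:=(M'(0)u)_i$ is at least $1/\Lambda$.

By (B2), the first columns $w_i$ of the $W_i$ form a left null vector of $N(0)$. In a stable grid, constant disturbances $f_i$ in the bus equations shift the common frequency by $\sum_iw_i^Tf_i/\sum_im_i$. Thus $w_i$ is a marginal loss factor and $m_i$ is the loss-weighted damping. The matrix $H$ need not be symmetric or sign-definite.

**Lemma 4.** *Suppose (B1) holds and $u^TM_0=0$. Then the antisymmetric part of the angle–angle block of $M_0$ is a circulation. If it is a sum of flows of size at most $\Lambda$ around distinct cycles of length at most $\Lambda$, then (B2) holds with a constant depending only on $\Lambda$. In particular, this is so on radial grids.*

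*Proof.* The angle–angle block has zero row and column sums, so it is a weighted Laplacian plus a circulation. Split $M_0$ into the edge Laplacians, the cycle flows, the $z$-rows of each node, and the $\theta$-rows of the $z$-columns of each node. Each piece lives on a connected set of bounded size and annihilates $u$ on both sides. On such a set, $x-\theta_iu$ is a bounded linear function of the local entries of $Dx$. Hence each piece has the form (B2). ∎

For $|s|\le1/(2\Lambda)$, Cauchy's estimates give
$$(M(s)x)_i=(M_0x)_i+s\theta_i\big(\mu_i+O(|s|)\big)+\sum_{k\in B(i,1)}O(|s|)\,(\theta_k-\theta_i,\ z_k),\tag{3}$$
where each $O(|s|)$ is a complex matrix of norm at most $C(\Lambda)|s|$.

**Definition 4.** Let $\|x\|_s^2=\|Dx\|^2+\min(1,|s|)\|x\|^2$. A balanced grid has *gain at most $\gamma$* if
$$\|x\|_s\le\gamma\sup_{\|v\|_s\le1}|\langle v,M(s)x\rangle|\qquad\text{for all }x\text{ and }s\in\bar{\mathbb C}_+\setminus\{0\}.\tag{4}$$

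Equivalently, $\|\Sigma M^{-1}\Sigma^T\|\le\gamma$, where $\Sigma$ stacks $D$ on $\min(1,|s|)^{1/2}I$. One diagonal block maps line disturbances to angle differences and magnitudes. The other, at low frequencies, measures the response of frequency to injections. The gain of any stable balanced grid is finite, because $M^{-1}-uu^T/(s\sum_im_i)$ is bounded on $\bar{\mathbb C}_+$. We regard $1/\gamma$ as the stability margin. Unlike the decay rate, it need not deteriorate with size.

**Definition 5.** A *$(\Lambda,\gamma)$-reference grid* is a $\Lambda$-balanced grid with gain at most $\gamma$ that satisfies (G1), and that either satisfies (G2) or is *reciprocal*, meaning $M(s)=M(s)^T$ and $M(\infty)>0$.

## IV. Stability Framework

### A. Low-Frequency Condition on Extended Subsystems

**Definition 6.** Let $0<c\le1\le r$. A balanced grid satisfies *$\mathrm{LF}(c,r)$* if
$$\tfrac12(M_0+M_0^T)+T\,M_0^TM_0-c\,D^TD=\sum_pD^T\Pi_pD\tag{5}$$
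for some $T\in[0,r]$ and real symmetric multipliers $0\le\Pi_p\le rI$, with $\Pi_p$ supported on $B(p,r)$.

This is a semidefinite constraint on the static matrix $M_0$. Every term annihilates $u$, so it does not conflict with the pole at the origin. The term in $T$ allows the symmetric part of $M_0$ to be indefinite.

For real $x$, put $q_i(x)=(Dx)_i^T(HDx)_i$.

**Lemma 5.** *Let $\rho_o,\rho_o'\ge0$ be supported in $B(o,r_1)$, with $\sum_o\rho_o(i)=\sum_o\rho'_o(i)=1$ for all $i$. Suppose that, for every $o$ and real $x$,*
$$\sum_i\rho_o(i)\big[q_i(x)-2c|Dx|_i^2\big]+\sum_i\rho'_o(i)\big[c|Dx|_i^2+T|(M_0x)_i|^2\big]\ge0.\tag{6}$$
*Then $\mathrm{LF}(c,r)$ holds with $r$ depending only on $\Lambda,r_1,T$.*

*Proof.* The left side of (6) is a bounded quadratic form in the restriction of $Dx$ to $B(o,r_1+\Lambda+1)$. Let $\Pi_o$ be its compression to the subspace of such restrictions. Then $\Pi_o\ge0$, and summing over $o$ gives (5). ∎

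The first main step is that stability forces this condition.

**Theorem 6.** *For all $\Lambda,\gamma$ there are $c,r$ such that every $\Lambda$-balanced grid with (G2) and gain at most $\gamma$ satisfies $\mathrm{LF}(c,r)$.*

*Proof.* See Appendix A. ∎

The idea is to take a local steady state with angles $\theta$ and form the wave $e^{j\xi\theta}$. If the steady state has mean energy $\bar q$, the wave is an approximate mode at $s=-\xi^2\bar q/\bar m$. The gain bound therefore forces $\bar q$ to be positive.

When $M_0$ is already known to be passive, (G2) can be replaced by (G1).

**Theorem 7.** *For all $\Lambda,\gamma$ there are $c,r$ such that every $\Lambda$-balanced grid with (G1) and $\operatorname{Re}\langle x,M_0x\rangle\ge\|Dx\|^2/\gamma$ for all $x$ satisfies $\mathrm{LF}(c,r)$. This inequality holds for every reciprocal grid with gain at most $\gamma$.*

*Proof.* See Appendix B. ∎

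### B. Decentralised Certificates

Loss factors of a whole grid are global quantities, and a plug-and-play condition should not need them. We therefore let each node choose its own.

**Definition 7.** A node $o$ of an arbitrary grid is *certified* with parameters $(\Lambda,c,r,\kappa,h,R)$ if there are $W_i,H,T,\Pi_p$ as in Definitions 3 and 6, all allowed to depend on $o$, such that:

- **(C1)** $|B(o,\ell)|\le\Lambda\ell^2$ for $1\le\ell\le R$.
- **(C2)** (B1)–(B3) and (5) hold in the block rows indexed by $B(o,R)$.
- **(C3)** $\|M(s)x\|\ge h\|x\|$ for all $x$ supported in $B(o,R/2)$ and all $s\in\bar{\mathbb C}_+$ with $|s|\ge\kappa$.

For $R\ge4(r+\Lambda+2)$, this is a property of the $2R$-neighbourhood of $o$ alone.

**Theorem 8.** *For all $\Lambda,c,r$ there is $\kappa\in(0,1)$, and for every $h>0$ there is then $R_0$, with the following property. If every node of a grid is certified with parameters $(\Lambda,c,r,\kappa,h,R)$ for some $R\ge R_0$, then the grid is stable.*

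*Proof.* See Appendix C. ∎

Certificates at different nodes use different weightings, so their inequalities cannot be added. The proof instead locates one extremal node of a hypothetical unstable mode and uses only the certificate held there.

### C. Combined Stability Criterion

**Theorem 9.** *For all $\Lambda,\gamma$ there are certificate parameters $(\Lambda,c,r,\kappa,h,R)$ such that:*

1. *every grid whose nodes are all certified is stable;*
2. *every node of every $(\Lambda,\gamma)$-reference grid is certified.*

*Consequently, a grid is stable whenever each of its $2R$-neighbourhoods occurs in some $(\Lambda,\gamma)$-reference grid. The reference grid may differ from node to node.*

*Proof.* Theorems 6 and 7 give one pair $(c,r)$ for all reference grids, since $c$ can be decreased by adding a multiple of the identity at node $p$ to $\Pi_p$ and enlarging $r$. Take $\kappa$ from Theorem 8, put $h=\kappa/\gamma$, and take $R\ge\max(R_0,4(r+\Lambda+2))$. This gives statement 1.

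By (4), a reference grid satisfies $\|M(s)x\|\ge(\kappa/\gamma)\|x\|$ for $|s|\ge\kappa$. This is (C3), and (C1) and (C2) hold by construction, so statement 2 follows. The last claim holds because certification depends only on the $2R$-neighbourhood. ∎

*1) Conservatism.* One local code accepts all reference grids with margin $1/\gamma$, whatever their size. It needs neither stable open-loop subsystems nor a homotopy.

*2) Locality.* The assembled grid need not satisfy (G1), (G2) or (B1)–(B3) globally, and its own loss factors are never computed. An area may be certified by terminating its boundary in any way that produces a reference grid.

*3) Plug-and-play operation.* A modification requires new certificates only within distance $2R$ of the nodes whose topology or linearised data change. As with any small-signal test, this includes changes caused by a shift of operating point.

## V. Case Studies

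### A. Droop Inverters with Lossy Lines

Consider droop inverters with gains $n_{p,i},n_{q,i}>0$, joined by dynamic $RL$ lines with arbitrary positive $R/X$ ratios, at the flat no-load operating point. Use active and reactive power as the rows of $M$. A line with conductance $g_{ik}$ and susceptance $b_{ik}>0$ contributes its edge Laplacian with block weight $\begin{bmatrix}b_{ik}&g_{ik}\\-g_{ik}&b_{ik}\end{bmatrix}$. Hence $m_i=1/n_{p,i}$ and
$$x^TM_0x=\sum_{\text{lines}}b_{ik}\big[(\theta_i-\theta_k)^2+(z_i-z_k)^2\big]+\sum_iz_i^2/n_{q,i}.$$
Thus (5) holds with $T=0$ and $c=\min\{1,b_{ik}/2,1/n_{q,i}\}$. Each $\Pi_p$ involves only a bus and its neighbours.

The next two examples use fixed voltage magnitudes and quasi-static lines. Then $N(s)=(s\Gamma+L)/(s+1)$, where $\Gamma$ is positive diagonal and
$$(L\theta)_i=\sum_{k\sim i}a_{ik}(\theta_i-\theta_k),\qquad a_{ik}=b_{ik}\cos\delta_{ik}+g_{ik}\sin\delta_{ik}.$$
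Here $\delta_{ik}$ is the equilibrium angle difference, and set-points are chosen to match the flows.

### B. Loss Factors of Both Signs

**Proposition 10.** *If (B3) is weakened to $|m_i|\ge1/\Lambda$, there are $\Lambda,\gamma$ such that, for every $R$, some unstable path has all its $R$-neighbourhoods in a reference grid.*

*Proof.* Take nodes $-n,\dots,n'$, with $\Gamma_i=2,\frac12,1$ for $i<0$, $i=0$, $i>0$, respectively. Let $a_{ik}=2$ on lines left of $0$ and $a_{ik}=1$ on lines right of it, except that $a_{01}=-1$. One loaded resistive line gives $a_{10}=-a_{01}=1$. Put $W_i=1$ for $i\le0$ and $W_i=-1$ otherwise. Then (B1), (B2), (G1), (G2) and the weakened (B3) hold uniformly.

Let $n'=n$, and for sequences indexed by $0,\dots,n$ define
$$\mathfrak a(f',f)=\sum_{k=1}^n\Big[\overline{(f'_k-f'_{k-1})}(f_k-f_{k-1})+s\bar f'_kf_k\Big]+\tfrac s2\bar f'_0f_0 .$$
Following the reflection idea of [22], write $\theta_{-k}=f_k+g_k$ and $\theta_k=f_k+2g_k$ with $g_0=0$. Represent $v$ by $(f',g')$ in the same way. Then
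$$(s+1)\langle v,M\theta\rangle=\mathfrak a(f',f)-2\mathfrak a(g',g).$$
For $(f',g')=(f,-g)$ and $s\in\bar{\mathbb C}_+$, the right side has modulus at least a constant times $\|D\theta\|^2+|s|\|\theta\|^2$. Also $\|v\|_s\le C\|\theta\|_s$. Hence the gain is bounded independently of $n$.

For $n'=3n$, the matrix-tree theorem gives $\det(s\Gamma+L)=2^n(\frac12-n)s+O(s^2)$. The determinant is positive for large $s$, so it has a positive root. If $n\ge2R+2$, all $R$-neighbourhoods of this path occur in the first one. ∎

### C. Growth Faster than Quadratic

**Proposition 11.** *Let $\alpha>2$ and replace $\ell^2$ by $\ell^\alpha$ in (G1). There are $\Lambda,\gamma$ such that, for every $R$, some unstable lossless grid has all its $R$-neighbourhoods in a reciprocal reference grid.*

*Proof.* We may assume $\alpha\le3$. Take a rooted tree of depth $n$ whose nodes have two children on the levels $\lceil2^{k/(\alpha-1)}\rceil$, $k\ge0$, and one child on the others. The number $n_k$ of edges on level $k$ is comparable to $k^{\alpha-1}$. Glue two copies along their leaves and give all edges weight $1$. The resistance between the roots is $2\sum_{k\le n}1/n_k$, which is at most a constant $\varrho$.

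Join the roots by a line of weight $-1/(2\varrho)$. These weights are realised by spreading an angle of $120^\circ$ evenly over the levels and choosing the susceptances accordingly.

A ball of radius $\ell$ centred on level $k\ge2\ell$ meets boundedly many branching levels, so it has $O(\ell)$ nodes. Any other ball lies in the first $3\ell$ levels and has $O(\ell^\alpha)$ nodes. By the resistance bound, $\theta^TL\theta$ is at least half the energy of the positive edges, and hence at least a constant times $\|D\theta\|^2$. With $W_i=1$, the grid is therefore reciprocal and balanced, with uniformly bounded gain.

Now take two copies of this grid and cross their negative lines, so that each joins the left root of one copy to the right root of the other. For $n>R$, the $R$-neighbourhoods are unchanged. Setting $\theta=\pm1$ on the two copies gives $\theta^TL\theta<0$, so the new grid is unstable. ∎

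In both examples, any test that reads only $R$-neighbourhoods and accepts the stable grid must also accept the unstable one.

## VI. Conclusion

Within the class of reference grids, the absence of a stiff source does not force a centralised stability test. A uniform margin implies local conditions of size-independent radius, and those conditions guarantee stability of any grid assembled from compliant neighbourhoods.

The results are small-signal, the radii given by the proofs are very large, and we conclude stability of the assembled grid without bounding its gain. We do not know whether the uniform bounds in (B2) can be dropped, or whether (G2) is needed for non-reciprocal grids.

## Appendix

### A. Proof of Theorem 6

We verify (6). Constants $C$ depend only on $\Lambda,\gamma$, and constants $K$ may also depend on $\varepsilon$. We choose $\varepsilon\in(0,\frac12)$ small, then $\eta$ small with $1/\eta$ a power of $12$, and then $r_0$ large.

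Two estimates are used throughout. By (3), for $|s|\le1/(2\Lambda)$,
$$\langle v,M(s)x\rangle=\langle Dv,HDx\rangle+s\langle v^\theta,m\theta\rangle+O\big(|s|^{1/2}\|v\|_s\|x\|_s\big).\tag{7}$$
Next, let $\chi:\mathcal V\to[0,1]$ be $(1/t)$-Lipschitz, and let $S$ be the $(\Lambda+2)$-neighbourhood of its support. The product rule gives $\|D(\chi x)-\chi Dx\|\le C\|x\|_S/t$. Commuting $\chi$ through $D^THD$ then gives
$$|\langle v,M_0\chi x\rangle-\langle\chi v,M_0x\rangle|\le\frac Ct\big(\|Dv\|\|x\|_S+\|v\|\|Dx\|_S\big).\tag{8}$$

**Step 1: Weights and normalisation.** Let $r_1=C_1r_0$, with $C_1=C_1(\Lambda)$ large, and let $T=r_0^4$. Define
$$\rho_o(i)=\frac{(1-d(o,i)/r_0)_+}{\sum_p(1-d(p,i)/r_0)_+},\qquad\rho'_o(i)=\frac{1_{\{d(o,i)\le r_1\}}}{|B(i,r_1)|}.$$
Fix $o$, and put $B_t=B(o,tr_0)$ and $n=|B_1|$. By doubling, $n\rho_o$ is bounded by $C$ and is $(C/r_0)$-Lipschitz, while $n\rho'_o\ge1/C$ on $B(o,r_1)$.

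Divide all inner products and squared norms by $n$, which does not affect (4). Scale the real vector $x$ so that
$$\|Dx\|^2_{B(o,r_1)}+T\|M_0x\|^2_{B(o,r_1)}=1.$$
If this quantity is zero, (6) is trivial. Otherwise the second sum in (6) is now at least $c/C$. It suffices to find $c=c(\Lambda,\gamma)>0$ such that
$$\sum_i\rho_o(i)\big[q_i(x)-2c|Dx|_i^2\big]\ge-C\varepsilon-K\eta.\tag{9}$$

**Step 2: Lipschitz approximation.** We construct a real $g$ with
$$\max_i|Dg|_i\le K,\qquad\|Dx-Dg\|_{B(o,2r_0-1)}\le C\varepsilon.\tag{10}$$

Let $y=\chi_0(x-\theta_{B_6}u)$, where $\chi_0$ is a $(1/r_0)$-Lipschitz cut-off equal to $1$ on $B_4$ and $0$ outside $B_5$. By (2) and the choice of $C_1$, we have $\|Dy\|\le C$.

By doubling, each ball $B(i,\varepsilon^2r_0)$ with $i\in B_6$ has at least $n/K$ nodes. Hence there is $\lambda_0\le K$ with the following property. If Lemma 2 is applied at a level $\lambda\ge\lambda_0$ to $y$, or to any $v$ with $\|Dv\|\le1$, then all these balls meet $F$. The remainder therefore satisfies
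$$\|b\|_{B_6}\le C\varepsilon^2r_0.\tag{11}$$

Let $a^*$ be associated with $y$, and put $\lambda_k=\lambda_0\varepsilon^{-2k}$. Pointwise,
$$\sum_k\min(a^*,\lambda_{k+1})^21_{\{a^*>\lambda_k\}}\le3(a^*)^2 .$$
So for some $k\le\varepsilon^{-2}$, the level $\lambda=\lambda_{k+1}\le K$ satisfies
$$\big\|\min(a^*,\lambda)1_{\{a^*>\varepsilon^2\lambda\}}\big\|\le C\varepsilon.\tag{12}$$
Split $y=g+b$ at this level. Then $\|Dg\|+\|Db\|\le C$.

Let $\chi_1$ be a $(1/r_0)$-Lipschitz cut-off equal to $1$ on $B_2$ and $0$ outside $B_3$. Put $s=(\varepsilon r_0)^{-2}$ and take $\|v\|_s\le1$, so that $\|v\|\le\varepsilon r_0$. Split $v=v'+v''$ by Lemma 2 at level $\varepsilon\lambda$. From $\|M(s)-M_0\|\le Cs$, (8) and (11),
$$\langle v,M(s)\chi_1b\rangle=\langle\chi_1v',M_0b\rangle+\langle\chi_1v'',M_0y\rangle-\langle\chi_1v'',M_0g\rangle+O(\varepsilon).$$
Each term on the right is $O(\varepsilon)$:

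- The first is $\langle D(\chi_1v'),HDb\rangle$. Here $|Dv'|_i\le C\varepsilon\lambda$ and $\|v'\|_{B_6}\le C\varepsilon r_0$, while $HDb$ has norm at most $C$ and is supported on at most $Cn/\lambda^2$ nodes.
- In the second, $M_0y=M_0x$ on $B_3$, where its norm is at most $r_0^{-2}$, and (11) applies to $v''$.
- The third is $\langle H^TD(\chi_1v''),Dg\rangle$. The first factor has norm at most $C$ and is supported on at most $Cn/(\varepsilon\lambda)^2$ nodes. By (12), the norm of $Dg$ on that set is at most $C\varepsilon^2\lambda/(\varepsilon\lambda)+C\varepsilon$.

Now (4) gives $\|D(\chi_1b)\|\le C\varepsilon$, which proves (10).

**Step 3: Choice of two scales.** Put $\sigma=HDx$ and
$$\pi_i=(Dg)_i^T\sigma_i,\qquad e_i=\sum_{k\in B(i,\Lambda)}|Dg|_k^2,\qquad\beta_i=\sum_{k\in B(i,\Lambda)}|D(x-g)|_k^2 .$$
Then $e_i\le K$ and $|\pi_i|+|\sigma_i|^2\le C(e_i+\beta_i)$. The function $X=(\pi,e,m)1_{B_{3/2}}$ has $\|X\|\le K$.

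Let $\mathbb E_\ell$ denote averaging over the cells of scale $\ell$ in Lemma 1. Along the scales $\eta^{-2k}$, $0\le k\le\eta^{-2}$, successive differences of $\mathbb E_\ell X$ are orthogonal. Hence two consecutive scales $\ell$ and $L=\ell/\eta^2$ satisfy $\|\mathbb E_\ell X-\mathbb E_LX\|\le K\eta$. We take $r_0$ so large that all these scales are at most $\eta r_0$. Put $\xi=\eta/\ell$, so that
$$\xi\le\eta,\qquad\xi\ell=\eta,\qquad\xi L=1/\eta .$$

Let $Q$ range over the $L$-cells that meet $B_1$. They lie in $B_{3/2}$. Writing bars for means over $Q$, define $Z_Q>0$ by
$$Z_Q^2=\eta^2+\frac1{|Q|}\sum_{i\in Q}\Big(|(\mathbb E_\ell X)_i-\bar X|^2+\xi^{-2}|(M_0x)_i|^2\Big).$$
The choice of scales, (10) and the Cauchy–Schwarz inequality give
$$\sum_Q|Q|(Z_Q+Z_Q^2)\le K\eta n,\qquad\sum_Q|Q|\bar\beta\le C\varepsilon^2n.\tag{13}$$

**Step 4: An approximate mode in each cell.** We claim that, for some $C_2=C_2(\Lambda,\gamma)\ge1$,
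$$\bar e\le C_2(\bar\pi_++\bar\beta+\varepsilon^2)+K(Z_Q+Z_Q^2),\tag{14}$$
where $\bar\pi_+=\max(\bar\pi,0)$. In this step, normalise by $|Q|$ instead of $n$. We may assume $\bar\beta<\bar e$, so $\|\sigma\|_Q+\|\pi\|_Q\le K$.

Let $\chi$ be a $(10/L)$-Lipschitz cut-off equal to $1$ on $B(c_Q,L/10)$ and $0$ outside $B(c_Q,L/5)$. The $(\Lambda+2)$-neighbourhood of its support lies in $Q$. Define
$$\zeta_i=e^{j\xi g_i^\theta},\qquad\psi_i=\chi_i\zeta_i\Big(\frac1{j\xi},\ g_i^z\Big),\qquad t=\frac{|\bar\pi|+\varepsilon^2}{\bar m},\qquad s=\xi^2t.$$
By (B3), $1/K\le t\le K$, so $0<s\le K\eta^2$. Taylor expansion gives, pointwise and with errors supported in $Q$,
$$D\psi=\chi\zeta Dg+O(K\eta),\qquad HD\psi=\chi\zeta\sigma+O\big(\sqrt\beta+K\eta\big).\tag{15}$$
In particular, $\|\psi\|_s\le K$.

Take $\|v\|_s\le1$, so that $\xi\|v\|\le t^{-1/2}$, and set
$$\phi_i=\chi_i\bar\zeta_i\big(v_i^\theta,\ v_i^z-j\xi v_i^\theta g_i^z\big),$$
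where $\bar\zeta_i$ is the complex conjugate. For $k\sim i$,
$$\chi_k\bar\zeta_k-\chi_i\bar\zeta_i=-j\xi\chi_i\bar\zeta_i(g_k^\theta-g_i^\theta)+O(K\xi\eta).$$
Hence $D\phi=\chi\bar\zeta(Dv-j\xi v^\theta Dg)$, up to an error supported in $Q$ with norm at most $K\eta$. Thus $\|D\phi\|+\xi\|\phi\|\le K$. Combining this with (7), (15) and $D^T\sigma=M_0x$ gives
$$\langle v,M(s)\psi\rangle=\langle\phi,M_0x\rangle-j\xi\langle\phi^\theta,\pi+tm\rangle+O\big(\bar\beta^{1/2}+K\eta\big).$$

The first term is at most $KZ_Q$ in modulus. For the second, (2) and Lemma 1 give $\xi\|\phi^\theta-\mathbb E_\ell\phi^\theta\|\le K\xi\ell=K\eta$. We may therefore replace $\pi+tm$ by $\mathbb E_\ell(\pi+tm)$, and then by $\bar\pi+t\bar m=2\bar\pi_++\varepsilon^2$, at a total cost of $KZ_Q$. What remains has modulus at most
$$(2\bar\pi_++\varepsilon^2)\,t^{-1/2}\le C(\bar\pi_++\varepsilon^2)^{1/2}.$$
By (4) and (15),
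$$\|\chi Dg\|^2\le C(\bar\pi_++\bar\beta+\varepsilon^2)+KZ_Q^2 .$$

For a lower bound, let $S$ be the union of the $\ell$-cells meeting $B(c_Q,L/20)$. Then $|S|\ge|Q|/C$, and $\chi=1$ on the $\Lambda$-neighbourhood of $S$. Since $\sum_Se=\sum_S\mathbb E_\ell e$, we get $\|\chi Dg\|^2\ge\bar e/C-CZ_Q$. This proves (14).

**Step 5: Summation.** Put $2c=1/C_2$. Then
$$\bar\pi-2c\bar e\ge-C(\bar\beta+\varepsilon^2)-K(Z_Q+Z_Q^2).$$
For $\bar\pi\ge0$ this follows directly from (14). For $\bar\pi<0$, (14) bounds both $\bar e$ and $|\bar\pi|\le C(\bar e+\bar\beta)$ by the error terms.

Multiply by $|Q|\rho_o(c_Q)$ and sum using (13). Since $n\rho_o$ varies by at most $C\eta$ on each cell,
$$\sum_i\rho_o(i)(\pi_i-2ce_i)\ge-C\varepsilon^2-K\eta.$$
Finally, $e_i\ge|Dg|_i^2$, and by (10) replacing $Dg$ with $Dx$ costs at most $C\varepsilon$. This gives (9), and Lemma 5 applies. ∎

### B. Proof of Theorem 7

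For a reciprocal grid of finite gain, $M(s)$ is symmetric and nonsingular for real $s>0$. It is therefore positive definite, by continuity from $s=\infty$. Then (4) gives $\langle x,M(s)x\rangle\ge\|x\|_s^2/\gamma$, and letting $s\to0$ proves the last claim.

For the first claim we may assume $\gamma\ge1$. Constants $C,K$ are as in Appendix A. Write $\operatorname{osc}_if=\max_{k\in B(i,\Lambda+1)}|f_k-f_i|$. By Lemma 3, there is $\ell\le K$ such that each node $k$ has a cut-off $\chi^k$ that equals $1$ on $B(k,2\Lambda+2)$, is supported in $B(k,\ell)$, and satisfies $\sum_i(\operatorname{osc}_i\chi^k)^2\le\varepsilon^4$.

Fix a real $x$ and a weight $\tau\ge0$. Choose a smooth $\varphi\ge0$ supported in $[1,2]$ with $\int\varphi(\xi)^2\,d\xi/\xi=1$. For $\xi>0$, define
$$h_i=\varepsilon^{-1}\max_k\chi^k_i|Dx|_k,\qquad\alpha_i=\tau_i\varphi(\xi h_i),\qquad\psi_i=\alpha_ie^{j\xi\theta_i}\Big(\frac1{j\xi},\ z_i\Big).$$
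Let $A_i=\max_{B(i,\Lambda+1)}|Dx|$. If $\alpha$ is nonzero somewhere in $B(i,\Lambda+1)$, then $\xi A_i\le2\varepsilon$. Hence, for all $k\in B(i,\Lambda)$,
$$|(D\psi)_k-\alpha_ie^{j\xi\theta_i}(Dx)_k|\le C\big(\varepsilon\alpha_iA_i+\xi^{-1}\operatorname{osc}_i\alpha\big).$$
The map $h\mapsto\varphi(\xi h)/\xi$ is Lipschitz from $[0,\infty)$ to $L^2(d\xi/\xi)$, because its derivative $\varphi'(\xi h)$ has constant norm. So the right side has $L^2(d\xi/\xi)$ norm at most $CE_i$, where
$$E_i=\varepsilon\tau_iA_i+\tau_i\operatorname{osc}_ih+(\operatorname{osc}_i\tau)\max_{B(i,\Lambda+1)}h .$$

Put $O_k(\tau)=\max_{i\in B(k,\ell+2\Lambda+2)}|\tau_i-\tau_k|$, and let
$$X=\sum_k\tau_k^2|Dx|_k^2,\qquad Y=\sum_kO_k(\tau)^2|Dx|_k^2 .$$
Using $(\operatorname{osc}_ih)^2\le\varepsilon^{-2}\sum_k|Dx|_k^2(\operatorname{osc}_i\chi^k)^2$, we obtain
$$\sum_i\tau_i^2A_i^2\le C(X+Y),\qquad\sum_iE_i^2\le C\varepsilon^2X+KY.$$
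Integrate $\operatorname{Re}\langle\psi,M_0\psi\rangle\ge\|D\psi\|^2/\gamma$ against $d\xi/\xi$. Since $\int\alpha_i^2\,d\xi/\xi=\tau_i^2$ whenever $A_i\ne0$, the Cauchy–Schwarz inequality gives
$$\sum_i\tau_i^2q_i(x)\ge(\gamma^{-1}-C\varepsilon)X-KY.\tag{16}$$
Put $c=1/(4\gamma)$ and fix $\varepsilon$ so that $\gamma^{-1}-C\varepsilon\ge2c$.

It remains to choose the weights. Let $t_o(i)=(e^{-d(o,i)/r_0}-e^{-r_0})_+$, and let $\tau_o(i)$ be its normalisation to a unit vector in the index $o$. For $k\sim i$,
$$|t_o(i)-t_o(k)|\le\frac2{r_0}\big(t_o(i)+e^{-r_0}\big),$$
and the left side vanishes unless $d(o,i)\le r_0^2+1$. By (G1) and $t_i(i)\ge\frac12$, we have $\sum_o|\tau_o(i)-\tau_o(k)|^2\le C/r_0^2$. Thus $\sum_oO_k(\tau_o)^2\le K/r_0^2$.

Take $\rho_o=\tau_o^2$ and $\rho'_o(k)=(K/c)O_k(\tau_o)^2$, with $K$ from (16). For large $r_0$ we have $\sum_o\rho'_o(k)\le1$, and we add the deficit to $\rho'_k(k)$. Then (16) implies (6) with $T=0$, and Lemma 5 applies. ∎

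### C. Proof of Theorem 8

Here constants $K$ depend only on $\Lambda,c,r$. Put $t=4(r+\Lambda+2)$. Once a node $o$ has been chosen, $M,H,T,\Pi_p$ refer to its certificate, and $\chi,b$ come from Lemma 3. Let $\delta^2=\sum_ib_i^2$. For large $R$, $\delta$ is as small as we wish and all rows used below lie in $B(o,R)$.

**Step 1: Frequencies $|s|\ge\kappa$.** Suppose $N(s)x=0$ with $x\ne0$, where $s\in\bar{\mathbb C}_+\cup\{\infty\}$. Choose $o$ to maximise $|x_o|$. Then $(M(s)\chi x)_i=\sum_kM_{ik}(s)(\chi_k-\chi_i)x_k$. Condition (C3), which extends to $s=\infty$ by continuity, gives $h|x_o|\le K\delta|x_o|$. This is impossible for small $\delta$.

**Step 2: Reduction at low frequencies.** We shall exclude the following two cases.

- **(a)** $N(s)x=0$ with $s\in\bar{\mathbb C}_+$ and $|s|\le\kappa$, where $(Dx,\omega)\ne0$ for $\omega_i=s\theta_i$.
- **(b)** $N(0)x+N'(0)u=0$. Here put $s=0$ and $\omega_i=1$. Take $x$ real, and add a multiple of $u$ so that every $\theta_i>0$.

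Excluding (a) shows that $N(s)$ is nonsingular for these $s\ne0$, and that $\ker N(0)$ is spanned by $u$. Excluding (b) then gives $w^TN'(0)u\ne0$ for the left null vector $w$ of $N(0)$. The zero of $\det N$ at the origin is therefore simple, and stability follows.

**Step 3: Selection of a node.** For $\tau>\max_i|\theta_i|^2$, put $U_i=\tau-|\theta_i|^2$. Regard $\mathbb C$ as $\mathbb R^2$. The gradient and Hessian of $-\log(\tau-|\cdot|^2)$ at $\theta_i$ are
$$\Phi_i(\zeta)=\frac{2\operatorname{Re}(\bar\theta_i\zeta)}{U_i},\qquad(\zeta,\zeta')_i=\frac{2\operatorname{Re}(\bar\zeta\zeta')}{U_i}+\Phi_i(\zeta)\Phi_i(\zeta').$$
Let $[\cdot]_i$ be the norm of this real inner product, and extend both to vectors by summing over entries. Note that $|\Phi_i(\zeta)|\le[\zeta]_i$, and that real matrices have their usual operator norms with respect to $[\cdot]_i$. Define
$$\nu_i=[\omega_i]_i,\qquad a_i^2=[(Dx)_i]_i^2+\nu_i^2 .$$

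As $\tau\to\infty$, we have $\max_ia_i\to0$. Some maximiser $i$ of $|\theta_i|$ has $((Dx)_i,\omega_i)\ne0$, since otherwise connectivity would give $(Dx,\omega)=0$. Hence $\max_ia_i\to\infty$ as $\tau$ decreases to $\max_i|\theta_i|^2$. By continuity, we can fix $\tau$ and $o$ with
$$a_o=\max_ia_i=\kappa .$$

**Step 4: Local estimates.** Let $k\sim i$ and $y=\theta_k-\theta_i$. Then $U_k/U_i=1-\Phi_i(y)-|y|^2/U_i$. For small $\kappa$, substitution gives
$$\begin{aligned}\Phi_k(\zeta)&=\Phi_i(\zeta)+(y,\zeta)_i+O(a_i^2[\zeta]_i),\\(\zeta,\zeta')_k&=(\zeta,\zeta')_i+O(a_i[\zeta]_i[\zeta']_i).\end{aligned}\tag{17}$$

Let $S$ be a complex matrix of norm at most $K|s|$. Since $\nu_i^2\ge2|s\theta_i|^2/U_i$, each entry $\zeta'$ of $S\zeta$ satisfies $|\Phi_i(\zeta')|\le K\nu_i[\zeta]_i$. Likewise $[S\zeta]_i\le K(|s|+\nu_i)[\zeta]_i\le K\kappa[\zeta]_i$. In particular, $[\omega_k-\omega_i]_i\le K\kappa a_i$.

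Put $\tilde a_i=\max_{B(i,t)}a$. Applying these bounds to (3) gives
$$(M_0x)_i=-\omega_i\mu_i+f_i,\qquad[f_i]_i\le K\kappa\tilde a_i,\qquad|\Phi_i(f_i^\theta)|\le K\nu_i\tilde a_i.\tag{18}$$
In case (b), this holds with $f=0$. In both cases $\Phi_i(\omega_i)\ge0$. In case (a), this is where $\operatorname{Re}s\ge0$ is used.

Let $\mathcal E=\sum_i\chi_i^2a_i^2$, so $\mathcal E\ge\kappa^2$. Take $R$ so large that $\delta\le\kappa^2$, which gives $\delta^2\le\kappa^2\mathcal E$. For any function $0\le F\le K$, the bound $\chi_i\le\chi_k+b_i$ for $k\in B(i,t)$ gives
$$\sum_i(\chi_i+b_i)^2\max_{B(i,t)}F^2\le K\sum_i\chi_i^2F_i^2+K\delta^2 .\tag{19}$$
Taking $F=a$ and using the Cauchy–Schwarz inequality, we obtain
$$\sum_i\epsilon_i\tilde a_i\le K\kappa\mathcal E,\qquad\text{where }\epsilon_i:=\kappa\chi_i^2\tilde a_i+b_i(\chi_i+b_i).\tag{20}$$

We now test with vectors $v$ whose entries are real-linear functionals on $\mathbb C$. Since $D$ and $H$ are real,
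$$\sum_iv_i\big((M_0x)_i\big)=\sum_i(Dv)_i\big((HDx)_i\big).\tag{21}$$

**Step 5: The frequency term is small.** Take $v_i=\chi_i^2\big((\omega_i,\cdot)_i,\ 0\big)$. By (17) and the bound on $\omega_k-\omega_i$, the dual norm of $(Dv)_i$ is at most $K\epsilon_i$. So the right side of (21) is $O(K\kappa\mathcal E)$, by (20). By (18), the left side is $-\sum_i\chi_i^2m_i\nu_i^2+O(K\kappa\mathcal E)$. Using (B3), and then (18) again, gives
$$\sum_i\chi_i^2\nu_i^2\le K\kappa\mathcal E,\qquad\sum_i\chi_i^2[(M_0x)_i]_i^2\le K\kappa\mathcal E.\tag{22}$$

**Step 6: The energy is small.** Now take $v_i=\chi_i^2\big(\Phi_i,\ (z_i,\cdot)_i\big)$. By (17), $(Dv)_i$ differs from $\chi_i^2((Dx)_i,\cdot)_i$ by at most $K\epsilon_i$ in dual norm. For a real matrix $S$ of range $t/2$ with blocks bounded by $K$, (20) therefore gives
$$\sum_i(Dv)_i\big((SDx)_i\big)=\mathcal Q(S)+O(K\kappa\mathcal E),\tag{23}$$
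where
$$\mathcal Q(S):=\sum_i\chi_i^2\big((Dx)_i,(SDx)_i\big)_i .$$

By (18) and $m_i\Phi_i(\omega_i)\ge0$, we have $v_i((M_0x)_i)\le K\chi_i^2\tilde a_i(\nu_i+\kappa\tilde a_i)$. Hence (21)–(23) imply
$$\mathcal Q(H)\le K\sqrt\kappa\,\mathcal E .\tag{24}$$

By (17) and (20), replacing the weight $\chi_i^2(\cdot,\cdot)_i$ in each term of $\mathcal Q$ by the weight at a node within distance $t/2$ costs $O(K\kappa\mathcal E)$ in total. It follows that $\mathcal Q(H^T)=\mathcal Q(H)+O(K\kappa\mathcal E)$. Freezing the weight at $p$ in the terms containing $\Pi_p\ge0$ gives $\mathcal Q(\sum_p\Pi_p)\ge-K\kappa\mathcal E$. Since $H^TDD^THDx=H^TDM_0x$, (19) and (22) give $|\mathcal Q(H^TDD^TH)|\le K\sqrt\kappa\,\mathcal E$.

Finally, apply (5) to $x$, test with $v$, and use (23):
$$c\,\mathcal Q(I)=\tfrac12\mathcal Q(H+H^T)+T\mathcal Q(H^TDD^TH)-\mathcal Q\Big(\sum_p\Pi_p\Big)+O(K\kappa\mathcal E)\le K\sqrt\kappa\,\mathcal E .$$
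By (22), however, $\mathcal Q(I)=\mathcal E-\sum_i\chi_i^2\nu_i^2\ge(1-K\kappa)\mathcal E$. Since $\mathcal E>0$, this is a contradiction once $\kappa$ is small in terms of $\Lambda,c,r$. Both cases are excluded. ∎
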